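\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}
\newtheorem{de}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\eop}{\hfill$\Box$}
\newcommand{\pr}[1]{\mathsf{Pr}\{#1\}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ps}{\mathsf{ps}}
\newcommand{\ind}{\mathsf{ind}}
\newcommand{\sem}{\mathsf{ss}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Security Notions for Information Theoretically Secure Encryptions with a Given Message Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies statistical versions of perfect secrecy (PS), indistinguishability (IND) and semantic security (SS) for one-time symmetric key encryptions over finite alphabets. Iwamoto and Ohta proved that IND, SS and two versions of PS are equivalent when security is demanded for all message distributions at once. We determine what becomes of their theorem for a single, arbitrary distribution $P$, where IND compares two distributions whose average is $P$. The SS advantage for predicates is exactly half of the IND advantage. The one-sided SS advantage for arbitrary functions is at most the IND advantage, and this is optimal. For these two advantages, we thereby obtain the optimal constants in the equivalence between entropic security at min-entropy $t$ and indistinguishability at min-entropy $t-1$. In contrast, the equivalence with PS can fail. For every $P$ we find, within a factor of $10$, the largest distance from independence of message and cryptogram that a given IND advantage allows. For the class of distributions with min-entropy at least $t$, where $t\ge2$ is an integer, the largest ratio of this distance to the SS advantage for predicates is $(1+O(2^{-t}))\sqrt{\pi 2^{t-1}}$.
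\end{abstract}

\section{Introduction}

{\em Perfect secrecy} (PS), introduced by Shannon \cite{Sh}, asks that a cryptogram $C$ be statistically independent of the message $M$. Once a small error in variational distance is tolerated, this requirement can be written in three ways, denoted by $\mathsf{PS}_{*M}$, $\mathsf{PS}_{C*}$ and $\mathsf{PS}_{CM}$. Iwamoto--Ohta \cite{IO} compared them with the statistical versions of indistinguishability (IND) and semantic security (SS) \cite{GM}. They proved that $\mathsf{PS}_{C*}$, $\mathsf{PS}_{CM}$, IND and SS are equivalent up to constant factors, whereas $\mathsf{PS}_{*M}$ is strictly stronger. In particular, $\mathsf{IND}(\varepsilon)$ implies $\mathsf{SS}(\varepsilon)$, which implies $\mathsf{IND}(4\varepsilon)$. Iwamoto--Ohta--Shikata \cite{IOS} extended the comparison to composable security. Bellare--Tessaro--Vardy \cite{BTV} showed that IND and SS for arbitrary functions agree within a factor of $2$.

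All of these equivalences assume security for {\em every} message distribution, including those supported on two messages. Such security needs a key almost as long as the message. Russell--Wang \cite{RW} obtained shorter keys by asking for SS only when the message has min-entropy at least $t$, a notion called {\em entropic security}. Dodis--Smith \cite{DS} proved that entropic security with error $\varepsilon$ implies IND with error $4\varepsilon$ at min-entropy $t-1$. Conversely, they derived entropic security for all functions from IND at min-entropy $t-2$, at the cost of a constant factor. Desrosiers--Dupuis \cite{DD}, working in a more general quantum model, need only min-entropy $t-1$. Their proof bounds the advantage for arbitrary functions by twice the IND advantage. It already compares two distributions whose average is the given one, and it is the closest earlier work to Sections \ref{sec:ss} and \ref{sec:ent}.

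We therefore ask for the sharp form of the theorem of \cite{IO} for {\em each individual} message distribution. We show that its IND--SS part survives with optimal constants. The main step turns an advantage $\varepsilon$ in guessing an arbitrary function into an IND advantage $\varepsilon$, with no loss at all. To achieve this, we replace the random predicate used in \cite{DD} by a random arrangement of the function values on a circle. We then show that the PS part does not survive in general, and we quantify the failure. In particular, we characterize the sequences of message distributions for which SS still implies $\mathsf{PS}_{CM}$.

The paper proceeds as follows. Section \ref{sec:pre} fixes the notation and defines PS for a given distribution. Section \ref{sec:ss} relates IND and SS, and Section \ref{sec:ent} draws the consequences for entropic security. The gaps between PS and these notions are determined in Section \ref{sec:gap}. The Appendix contains the proof of Theorem \ref{thm:real} and two lemmas.

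\section{Preliminaries}\label{sec:pre}

A message $M$, a key $K$ and a cryptogram $C$ take values in finite sets $\cM$, $\mathcal{K}$ and $\cC$, and we put $n=|\cM|\ge2$. A cryptosystem $\Sigma=(P_K,\mathsf{Enc},\mathsf{Dec})$ consists of a key distribution and two deterministic maps with $\mathsf{Dec}(\mathsf{Enc}(m,k),k)=m$. The key is independent of $M$, and $C=\mathsf{Enc}(M,K)$.

Let $W_m$ be the distribution of $\mathsf{Enc}(m,K)$. For a real vector $x$ on $\cM$, write
\[
Wx=\sum_{m}x(m)W_m .
\]
Thus $P_C=WP$ if $M$ has distribution $P$. We write $\|\cdot\|$ for the $\ell_1$ norm, so that the variational distance is $d(Q,Q')=\|Q-Q'\|/2$. The point mass at $m$ is $\delta_m$, the indicator of a condition is $\I\{\cdot\}$, and $\sgn 0=0$. Inequalities between vectors are coordinatewise, and logarithms are to base $2$.

The next elementary fact lets us describe examples by the distributions $W_m$ alone. It is proved in Appendix \ref{app:real}.

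\begin{thm}\label{thm:real}
For any distributions $V_m$, $m\in\cM$, on a finite set, there is a cryptosystem in which each $W_m$ is the product of $V_m$ and the uniform distribution on $\mathbb{Z}_n$. \eop
\end{thm}

The extra uniform symbol changes neither the norms $\|Wx\|$ nor the posterior distributions of $M$, and an adversary is free to ignore it. We omit it from our examples.

\begin{de}\label{de:ps}
For a cryptosystem $\Sigma$ and a message distribution $P$, let
\begin{align*}
\ps_{*M}(P)&=\max_{c:\,P_C(c)>0}d(P_{M|C}(\cdot|c),P),\\
\ps_{C*}(P)&=\max_{m:\,P(m)>0}d(W_m,WP),\\
\ps_{CM}(P)&=d(P_{CM},P_C\times P)=\sum_mP(m)\,d(W_m,WP).
\end{align*}
\eop
\end{de}

The three notions of PS in \cite{IO} require the respective quantity to be at most $\varepsilon$ for all $P$. The advantages $\ind(P)$ for IND, $\sem(P)$ for SS of predicates, and $\sem^*(P)$ for SS of arbitrary functions are defined in the next section. Our main results are the following.
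\begin{itemize}
\item For every $P$, it holds that $\frac12\ind(P)=\sem(P)\le\sem^*(P)\le\ind(P)$, and both inequalities are tight (Theorems \ref{thm:pred} and \ref{thm:func}). Theorem \ref{thm:ent} gives the corresponding statement for min-entropy $t$.
\item For every $P$, the largest value of $\ps_{CM}(P)$ under $\ind(P)\le\varepsilon$ is, up to absolute constants, $\min_k\{\varepsilon\sqrt{k-1}+T_k(P)\}$. Here $T_k(P)$ is the probability outside the $k$ most likely messages (Theorem \ref{thm:profile}).
\item For min-entropy $t$, with $t\ge2$ an integer, the optimal losses from SS of predicates to $\mathsf{PS}_{CM}$ and to $\mathsf{PS}_{C*}$ are $\sqrt{\pi2^{t-1}}$ and $2^t$, respectively, up to factors $1+O(2^{-t})$ (Theorems \ref{thm:sqrt} and \ref{thm:Cstar}, and Example \ref{ex:gap}).
\end{itemize}

\section{Indistinguishability and Semantic Security}\label{sec:ss}

In the IND game, a fair coin selects one of two message distributions, and the adversary tries to learn the coin from $C$. We require the message in this game to have the given distribution.

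\begin{de}\label{de:ind}
Let $\ind(P)$ be the maximum of $d(WP_0,WP_1)$ over all distributions $P_0,P_1$ on $\cM$ with $(P_0+P_1)/2=P$. \eop
\end{de}

Writing $P_0=P+x$ and $P_1=P-x$, we obtain
\begin{equation}\label{eq:ind}
\ind(P)=\max_{x\in\cX(P)}\|Wx\|,\qquad
\cX(P)=\Bigl\{x:\ |x|\le P,\ \sum_mx(m)=0\Bigr\}.
\end{equation}
By convexity, $\max_P\ind(P)=\max_{m,m'}d(W_m,W_{m'})$, which is the IND advantage of \cite{IO}.

\begin{de}\label{de:ss}
For a nonempty finite set $\cY$, let
\begin{equation}\label{eq:ss}
\sem_{\cY}(P)=\max_{f:\cC\to\cY}\ \min_{G}\ \max_{h:\cM\to\cY}
\bigl(\pr{f(C)=h(M)}-\pr{G=h(M)}\bigr),
\end{equation}
where $G$ ranges over $\cY$-valued random variables independent of $M$. We put $\sem(P)=\sem_{\{0,1\}}(P)$ and $\sem^*(P)=\sup_{\cY}\sem_{\cY}(P)$. \eop
\end{de}

\begin{rem}\label{rem:def}
For $\cY=\{0,1\}$, replacing $h$ by $1-h$ reverses the sign of the difference in \eqref{eq:ss}. Hence $\mathsf{SS}(\varepsilon)$ in \cite{IO} means exactly that $\sem(P)\le\varepsilon$ for all $P$. For larger $\cY$ the advantage is one-sided, as in \cite{BTV,Go}. A single simulator $G$ serves all $h$, so our upper bounds also hold when $G$ may depend on $h$, as in \cite{BTV} and \cite[Definition 2]{DD}. The definition for arbitrary functions in \cite{DS}, and the strong definition in \cite{DD}, also forbid the simulator to do much better than the adversary. We do not determine the optimal constants for those two-sided variants. \eop
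\end{rem}

One possible simulator is $G=f(C^*)$, where $C^*$ is an independent copy of $C$. Moreover, $\ps_{CM}(P)$ is an average of the distances in either of the other two lines of Definition \ref{de:ps}. Therefore
\begin{equation}\label{eq:chain}
\sem(P)\le\sem^*(P)\le\ps_{CM}(P)\le\min\{\ps_{C*}(P),\ps_{*M}(P)\}.
\end{equation}

We begin with predicates.

\begin{thm}\label{thm:pred}
For every $\Sigma$ and every $P$, it holds that $\sem(P)=\frac12\ind(P)$. \eop
\end{thm}

\noindent{\em Proof of Theorem \ref{thm:pred}:}
Fix $f:\cC\to\{0,1\}$, and put $q(m)=\sum_cW_m(c)f(c)$ and $\gamma=\pr{G=1}$. The difference in \eqref{eq:ss} equals $\sum_mP(m)(2h(m)-1)(q(m)-\gamma)$. Its maximum over $h$ is $\sum_mP(m)|q(m)-\gamma|$. We claim that
\begin{equation}\label{eq:median}
\min_{\gamma\in[0,1]}\sum_mP(m)|q(m)-\gamma|=\max_{x\in\cX(P)}\sum_mx(m)q(m).
\end{equation}
The left side is at least the right side, since $\sum_mx(m)q(m)=\sum_mx(m)(q(m)-\gamma)$ and $|x|\le P$. For equality, let $\gamma$ be a median of $q(M)$. Take $x=P$ where $q>\gamma$, $x=-P$ where $q<\gamma$, and $x=\theta P$ where $q=\gamma$. A median satisfies
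\[
|\pr{q(M)>\gamma}-\pr{q(M)<\gamma}|\le\pr{q(M)=\gamma},
\]
so some $\theta\in[-1,1]$ gives $\sum_mx(m)=0$. This proves \eqref{eq:median}.

Finally, $\sum_mx(m)q(m)=\sum_c(Wx)(c)f(c)$. The entries of $Wx$ sum to zero, so the maximum of this expression over $f$ is $\|Wx\|/2$. The theorem follows from \eqref{eq:ind}. \eop

\medskip
The next theorem treats arbitrary functions.

\begin{thm}\label{thm:func}
For every $\Sigma$ and every $P$, it holds that
\[
\tfrac12\ind(P)\le\sem^*(P)\le\ind(P).
\]
Each inequality is an equality for some $\Sigma$ and $P$ with $\ind(P)>0$. \eop
\end{thm}

\noindent{\em Proof of Theorem \ref{thm:func}:}
The lower bound follows from Theorem \ref{thm:pred}. For the upper bound, fix $\cY=\{1,\dots,k\}$ and $f:\cC\to\cY$. By the minimax theorem for finite games, the inner $\min_G\max_h$ in \eqref{eq:ss} equals the maximum of
\begin{equation}\label{eq:guess}
\pr{f(C)=H}-\max_i\pr{H=i}
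\end{equation}
over $H=h(M)$, where $h:\cM\to\cY$ is now a random map independent of $(M,K)$. Fix such an $H$. Put $w_i=\pr{H=i}$ and $J_{ij}=\pr{H=i,\ f(C)=j}$, and relabel $\cY$ so that $w_1=\max_iw_i$.

Let $s,g\in[-1,1]^k$ be any vectors with $\sum_iw_is_i=0$. Then
\[
x(m)=P(m)\sum_i\pr{h(m)=i}\,s_i
\]
defines a vector in $\cX(P)$. Hence \eqref{eq:ind} gives
\begin{equation}\label{eq:test}
\sum_{i,j}J_{ij}s_ig_j=\sum_c(Wx)(c)\,g_{f(c)}\le\ind(P).
\end{equation}
Furthermore, $\sum_{i,j}J_{ij}s_ig_1=g_1\sum_iw_is_i=0$.

Lemma \ref{lem:circle} in Appendix \ref{app:circle} provides a random choice of such vectors with
\[
\E[s_i(g_j-g_1)]\ge\I\{i=j\}-\I\{i=1\}\quad\text{for all }i,j.
\]
We average \eqref{eq:test} over this choice. Since $J_{ij}\ge0$, we obtain
\[
\ind(P)\ge\sum_{i,j}J_{ij}\,\E[s_i(g_j-g_1)]\ge\sum_iJ_{ii}-w_1 .
\]
The last expression is \eqref{eq:guess}, which proves the upper bound.

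It remains to give the cases of equality. If $n=2$ and $P$ is uniform, then $\ps_{CM}(P)=\ind(P)/2$, so the lower bound is attained by \eqref{eq:chain}. For the upper bound, let $P$ be uniform and consider
\begin{equation}\label{eq:erasure}
W_m=a\,\delta_m+(1-a)\,\delta_\perp,\qquad 0<a\le1,
\end{equation}
on $\cC=\cM\cup\{\perp\}$. An adversary guesses $M$ with probability $a+(1-a)/n$, while every simulator succeeds with probability $1/n$. Thus $\sem^*(P)\ge a(1-1/n)$. For $x\in\cX(P)$ we have $\|Wx\|=a\|x\|$. If $n$ is odd, one of the two signs occurs in at most $(n-1)/2$ entries of $x$. Since $x$ sums to zero, $\|x\|\le1-1/n$. Hence $\sem^*(P)=\ind(P)$ for odd $n$. \eop

\section{Indistinguishability and Entropic Security}\label{sec:ent}

Theorems \ref{thm:pred} and \ref{thm:func} extend to any class of message distributions by taking suprema. We work this out for the class used in \cite{RW,DS}.

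\begin{de}
For a real $t\le\log n$, let $\cP_t$ be the set of distributions on $\cM$ with $\max_mP(m)\le2^{-t}$. For each advantage $\mathsf{a}(P)$ defined above, write $\mathsf{a}[t]=\sup_{P\in\cP_t}\mathsf{a}(P)$. The IND advantage at min-entropy $t$ is\footnote{In \cite{DS,DD} the distance is measured to one fixed distribution of $C$. That quantity lies between $\Delta_t/2$ and $\Delta_t$.}
\[
\Delta_t=\max_{P_0,P_1\in\cP_t}d(WP_0,WP_1).
\]
\eop
\end{de}

\begin{thm}\label{thm:ent}
For every $\Sigma$ and every real $t\in[0,\log n]$, it holds that
\begin{equation}\label{eq:ent}
\sem[t]=\tfrac12\Delta_{t-1},\qquad \sem^*[t]\le\Delta_{t-1}.
\end{equation}
For each fixed $t$, the coefficient $1$ in the inequality cannot be replaced by a smaller number independent of $n$. If in addition $2^t\le2n/3$, then
\begin{equation}\label{eq:lossless}
\tfrac12\Delta_t\le\sem[t]\le\Delta_t,\qquad\sem^*[t]\le2\Delta_t .
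\end{equation}
\eop
\end{thm}

\noindent{\em Proof of Theorem \ref{thm:ent}:}
Let $\cX_t$ be the set of vectors $x$ with $\sum_mx(m)=0$, $|x|\le2^{-t}$ and $\|x\|\le1$. We show that
\begin{equation}\label{eq:Xt}
\ind[t]=\Delta_{t-1}=\max_{x\in\cX_t}\|Wx\|.
\end{equation}
If $(P_0+P_1)/2\in\cP_t$, then $P_0,P_1\in\cP_{t-1}$, so the first term is at most the second. If $P_0,P_1\in\cP_{t-1}$, then $(P_0-P_1)/2\in\cX_t$, so the second is at most the third. If $x\in\cX_t$, then $\|x\|\le1\le n2^{-t}$, so there is a distribution $P$ with $|x|\le P\le2^{-t}$. By \eqref{eq:ind}, the third term is at most the first.

Now \eqref{eq:ent} follows from Theorems \ref{thm:pred} and \ref{thm:func}. The system \eqref{eq:erasure} has $\Delta_{t-1}\le a$ and $\sem^*[t]\ge a(1-1/n)$. Letting $n\to\infty$ proves the optimality of the coefficient.

Suppose that $n2^{-t}\ge3/2$, and let $x\in\cX_t$. Since $n2^{-t}-\|x\|\ge1-\|x\|/2$, there is a vector $Q$ with $0\le Q\le2^{-t}-|x|$ and total mass $1-\|x\|/2$. Then $P_0=Q+\max\{x,0\}$ and $P_1=Q+\max\{-x,0\}$ belong to $\cP_t$, and $d(WP_0,WP_1)=\|Wx\|/2$. Hence $\Delta_t\le\Delta_{t-1}\le2\Delta_t$, and \eqref{eq:lossless} follows from \eqref{eq:ent}. \eop

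\begin{rem}
For $t\le0$, the set $\cP_t$ contains all distributions. Thus the case $t=0$ of Theorem \ref{thm:ent} implies \cite[Theorem 4]{IO}. In our notation, the proof of \cite[Theorem 1]{DD} gives $\sem^*[t]\le2\Delta_{t-1}$, which \eqref{eq:ent} halves. The bounds \eqref{eq:lossless} lose no min-entropy. They need some restriction on $t$, because $\Delta_{\log n}=0$ for every cryptosystem. \eop
\end{rem}

\section{Gaps between Perfect Secrecy and Indistinguishability, Semantic Security}\label{sec:gap}

By \eqref{eq:chain}, each version of PS implies SS for the same $P$. This section concerns the converse direction.

Our lower bounds on $\ps_{CM}$ use the following family. For numbers $a_m\in[0,1]$, let $\cC=\{-1,1\}^{\cM}$ and
\begin{equation}\label{eq:cube}
W_m(c)=2^{-n}(1+a_mc_m).
\end{equation}
Below, the letter $\sigma$ with a subscript denotes independent uniform signs. The system \eqref{eq:cube} satisfies
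\begin{align}
\|Wx\|&=\E\Bigl|\sum_mx(m)a_m\sigma_m\Bigr|\quad\text{whenever }\sum_mx(m)=0,\label{eq:cube1}\\
\ps_{CM}(P)&\ge\frac12\sum_mP(m)(1-P(m))\,a_m.\label{eq:cube2}
\end{align}
The first relation is immediate. For the second, the $\pm1$-valued function $(c,m)\mapsto c_m$ has mean $\sum_mP(m)a_m$ under $P_{CM}$, and mean $\sum_mP(m)^2a_m$ under $P_C\times P$.

Given $P$, number the messages $1,\dots,n$ so that their probabilities satisfy $p_1\ge\dots\ge p_n$. Define
\[
T_k(P)=\sum_{m>k}p_m,\qquad
\Phi_P(\varepsilon)=\min_{1\le k\le n}\bigl\{\varepsilon\sqrt{k-1}+T_k(P)\bigr\}.
\]

\begin{thm}\label{thm:profile}
Let $P$ be any message distribution and let $\varepsilon\in(0,1]$. Every $\Sigma$ with $\ind(P)\le\varepsilon$ satisfies $\ps_{CM}(P)\le2\Phi_P(\varepsilon)$. Some $\Sigma$ with $\ind(P)\le\varepsilon$ satisfies $\ps_{CM}(P)\ge\Phi_P(\varepsilon)/5$. \eop
\end{thm}

\noindent{\em Proof of Theorem \ref{thm:profile}:}
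Write $T_k=T_k(P)$. We prove the upper bound for each $k$ separately. For $k=1$, we have $d(W_1,WP)\le T_1$, and hence $\ps_{CM}(P)\le p_1T_1+T_1\le2T_1$.

For $k\ge2$, put $x=\sum_{m\le k}\sigma_mp_m(\delta_m-P)$. Then $x/2\in\cX(P)$, so $\|Wx\|\le2\varepsilon$. Khintchine's inequality with Szarek's constant \cite{Sz}, followed by the Cauchy--Schwarz inequality, gives for all real $y_1,\dots,y_k$
\[
\E\Bigl|\sum_{m\le k}\sigma_my_m\Bigr|\ge\Bigl(\frac12\sum_{m\le k}y_m^2\Bigr)^{1/2}\ge\frac1{\sqrt{2k}}\sum_{m\le k}|y_m| .
\]
Apply this to $y_m=p_m(W_m(c)-P_C(c))$ and sum over $c$. We obtain $\sum_{m\le k}p_m\|W_m-WP\|\le2\varepsilon\sqrt{2k}$. Therefore
\[
\ps_{CM}(P)\le\varepsilon\sqrt{2k}+T_k\le2\varepsilon\sqrt{k-1}+T_k .
\]

We turn to the lower bound. Choose numbers $y_m\in[0,p_m]$ for $m\ge2$ with $\sum_my_m^2\le\varepsilon^2$, and put $L=\sum_my_m$. Use \eqref{eq:cube} with $a_1=0$ and $p_ma_m=y_m$ for $m\ge2$. By \eqref{eq:cube1} and the Cauchy--Schwarz inequality, $\ind(P)\le\varepsilon$. Since $p_m\le1/2$ for $m\ge2$, \eqref{eq:cube2} gives $\ps_{CM}(P)\ge L/4$. It is therefore enough to achieve $\Phi_P(\varepsilon)\le5L/4$.

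If $\sum_{m\ge2}p_m^2\le\varepsilon^2$, take $y_m=p_m$. Then $L=T_1\ge\Phi_P(\varepsilon)$. Otherwise take $y_m=\min\{p_m,\theta\}$, where $\theta>0$ is such that $\sum_my_m^2=\varepsilon^2$. Let $k-1$ be the number of $m\ge2$ with $p_m>\theta$. Then $L=(k-1)\theta+T_k$ and $\varepsilon^2\le\theta L$. With $u=(k-1)\theta/L\in[0,1]$, we conclude that
\[
\Phi_P(\varepsilon)\le\varepsilon\sqrt{k-1}+T_k\le(\sqrt u+1-u)L\le5L/4 .
\]
\eop

\medskip
This identifies the message distributions for which the equivalence of \cite{IO} between SS and $\mathsf{PS}_{CM}$ persists asymptotically.

\begin{cor}\label{cor:tight}
Let $P^{(1)},P^{(2)},\dots$ be distributions on finite message sets, and put $T_k=0$ when $k$ exceeds the number of messages. The following are equivalent.
\begin{enumerate}
\item For every sequence of cryptosystems on these message sets, $\sem(P^{(\kappa)})\to0$ implies $\ps_{CM}(P^{(\kappa)})\to0$.
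\item $\sup_\kappa T_k(P^{(\kappa)})\to0$ as $k\to\infty$. \eop
\end{enumerate}
\end{cor}

\noindent{\em Proof of Corollary \ref{cor:tight}:}
If $\sem(P^{(\kappa)})\to0$, Theorems \ref{thm:pred} and \ref{thm:profile} give $\limsup_\kappa\ps_{CM}(P^{(\kappa)})\le2\sup_\kappa T_k(P^{(\kappa)})$ for every $k$. So 2) implies 1).

Suppose that 2) fails. Each distribution has finite support, so there are $\eta\in(0,1)$ and $\kappa_1<\kappa_2<\cdots$ with $T_k(P^{(\kappa_k)})\ge\eta$ for every $k$. Then $\Phi_{P^{(\kappa_k)}}(\eta/\sqrt k)\ge\eta$. At index $\kappa_k$ use the cryptosystem of Theorem \ref{thm:profile} with $\varepsilon=\eta/\sqrt k$, and at all other indices use a one time pad. This sequence violates 1). \eop

\medskip
If SS is assumed for the whole class $\cP_t$, the loss is bounded independently of $n$. In this case we also obtain the leading constant.

\begin{thm}\label{thm:sqrt}
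Let $t\ge2$ be an integer with $N=2^t\le n$. Every $\Sigma$ satisfies
\begin{equation}\label{eq:sqrt}
\ps_{CM}[t]\le\frac{N-1}{N-2}\sqrt{\frac{\pi(N+8)}2}\ \sem[t].
\end{equation}
For every $n\ge N$, some $\Sigma$ with $n$ messages satisfies
\[
\ps_{CM}[t]\ge\Bigl(1-\frac1n\Bigr)\sqrt{\frac{\pi N}2}\ \sem[t]>0 .
\]
\eop
\end{thm}

\noindent{\em Proof of Theorem \ref{thm:sqrt}:}
For $r\ge1$, let $\beta_r=\E|\sigma_1+\dots+\sigma_r|/r$. It is classical that $\beta_r=\binom{2l}{l}4^{-l}$ with $l=\lfloor r/2\rfloor$. By Wallis' inequalities, this number is at least $(\pi(l+1/2))^{-1/2}$, and it is at most $(\pi l)^{-1/2}$ if $l\ge1$. Hence
\begin{equation}\label{eq:wallis}
\beta_r\ge\sqrt{\frac{2}{\pi(r+1)}},\qquad\beta_N\le\sqrt{\frac2{\pi N}} .
\end{equation}

Fix $P\in\cP_t$. We draw a random $x\in\cX_t$ in three steps. First, draw an $N$-element set $S\subseteq\cM$ by Lemma \ref{lem:sample} in Appendix \ref{app:sample}, with $q_m=NP(m)$. Second, draw a uniform perfect matching of $S$. Third, independently for each matched pair, assign $1/N$ to a uniformly chosen member and $-1/N$ to the other. Outside $S$, put $x=0$.

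Fix $c\in\cC$. Let $y_m=W_m(c)-P_C(c)$ and $A=\{m:y_m>0\}$. Since $\sum_mP(m)y_m=0$, we may define
\[
Y_c=\sum_{m\in A}P(m)y_m=\sum_{m\notin A}P(m)|y_m| .
\]
Then $\sum_cY_c=\ps_{CM}(P)$, and $(Wx)(c)=\sum_mx(m)y_m$.

Call a pair {\em crossing} if exactly one of its members lies in $A$, and let $r$ be the number of crossing pairs in the matching. Given the matching, $N(Wx)(c)$ is distributed as $\sum_e\sigma_e|y_m-y_{m'}|$, where $e=\{m,m'\}$ runs over the matched pairs. Multiply this sum by $\sgn(\sum_{e\text{ crossing}}\sigma_e)$ and average over the signs. This gives
\begin{equation}\label{eq:match}
N\,\E\bigl[\,|(Wx)(c)|\ \big|\ \text{matching}\bigr]
\ge\sum_{\substack{\{m,m'\}\text{ matched}\\ \text{and crossing}}}\beta_r\,(|y_m|+|y_{m'}|).
\end{equation}

Now condition only on $S$, and let $j=|S\cap A|$. A fixed crossing pair in $S$ is matched with probability $1/(N-1)$. Given that it is matched, the mean of $r$ is
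\[
1+\frac{(j-1)(N-j-1)}{N-3}\le1+\frac{(N-2)^2}{4(N-3)}\le1+\frac N4 ,
\]
where we used $N\ge4$. By \eqref{eq:wallis} and Jensen's inequality, the corresponding conditional mean of $\beta_r$ is at least $\beta=\sqrt{8/(\pi(N+8))}$. Thus \eqref{eq:match} yields
\begin{equation}\label{eq:pairs}
N\,\E|(Wx)(c)|\ge\frac{\beta}{N-1}\,
\E\sum_{m\in S\cap A}\ \sum_{m'\in S\setminus A}(|y_m|+|y_{m'}|).
\end{equation}

For $m\in A$, Lemma \ref{lem:sample} gives
\[
\E\bigl[\I\{m\in S\}\,|S\setminus A|\bigr]
=Nq_m-\E\bigl[\I\{m\in S\}\,|S\cap A|\bigr]\ge q_m\bigl(N-1-NP(A)\bigr).
\]
In the same way, $\E[\I\{m'\in S\}\,|S\cap A|]\ge q_{m'}(NP(A)-1)$ for $m'\notin A$. Hence the expectation on the right of \eqref{eq:pairs} is at least
\[
NY_c\bigl(N-1-NP(A)\bigr)+NY_c\bigl(NP(A)-1\bigr)=N(N-2)Y_c .
\]
Summing over $c$, and using \eqref{eq:ent} and \eqref{eq:Xt}, we obtain
\[
2\,\sem[t]\ge\E\|Wx\|\ge\beta\,\frac{N-2}{N-1}\,\ps_{CM}(P).
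\]
This proves \eqref{eq:sqrt}.

For the second assertion, use \eqref{eq:cube} with all $a_m$ equal to some $a\in(0,1]$. The uniform distribution and \eqref{eq:cube2} give $\ps_{CM}[t]\ge a(1-1/n)/2$. In particular, $\sem[t]>0$ by \eqref{eq:sqrt}. The right side of \eqref{eq:cube1} is convex in $x$. Every vertex of the polytope $\{x:|x|\le1/N,\ \|x\|\le1\}$ has exactly $N$ nonzero entries, each equal to $\pm1/N$. Hence $2\,\sem[t]\le a\beta_N$, and \eqref{eq:wallis} completes the proof. \eop

\begin{rem}
Bradley \cite{Br} used Khintchine's inequality to compare mixing coefficients, with a loss of the order of the square root of the alphabet size. The upper bound in Theorem \ref{thm:profile} applies his idea to the $k$ most likely messages. What Theorem \ref{thm:profile} adds is the matching dependence on $P$ and $\varepsilon$. Theorem \ref{thm:sqrt} replaces the alphabet size by $2^t$ and identifies the leading constant. \eop
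\end{rem}

For $\mathsf{PS}_{C*}$ the loss is larger still.

\begin{thm}\label{thm:Cstar}
Suppose that $P$ is not a point mass, and let $p_{\min}$ be its least positive probability. Every $\Sigma$ satisfies $\ps_{C*}(P)\le(1/p_{\min}-1)\,\sem(P)$. For $1\le t\le\log n$, every $\Sigma$ satisfies $\ps_{C*}[t]\le2^t\,\sem[t]$. \eop
\end{thm}

\noindent{\em Proof of Theorem \ref{thm:Cstar}:}
Let $P(m)>0$ and $x=\theta(\delta_m-P)$ with $\theta>0$. Then $\|Wx\|=2\theta\,d(W_m,WP)$. For $\theta=p_{\min}/(1-p_{\min})\le1$ we have $x\in\cX(P)$, so $\|Wx\|\le2\,\sem(P)$. For $\theta=2^{-t}$ with $t\ge1$ we have $x\in\cX_t$, so $\|Wx\|\le2\,\sem[t]$. \eop

\begin{ex}\label{ex:gap}
Let $\cC=\{c_1,c_2\}$ and single out one message $m_0$. Put $W_{m_0}=(1,0)$, and $W_m=(1/2,1/2)$ for $m\ne m_0$. Then $\|Wx\|=|x(m_0)|$ whenever $x$ sums to zero. For $p=P(m_0)\in(0,1/2]$, it follows that
\[
\sem(P)=p/2,\qquad\ps_{C*}(P)=(1-p)/2 .
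\]
Choosing $m_0$ with $p=p_{\min}$ shows that the first bound of Theorem \ref{thm:Cstar} is attained for every $P$ to which it applies. For $1\le t\le\log n$, we have $\sem[t]=2^{-t}/2$ and $\ps_{C*}[t]\ge(1-1/n)/2$. So the second bound is attained up to the factor $1-1/n$.

The posterior distributions given $c_1$ and $c_2$ are at distances $p(1-p)/(1+p)$ and $p$ from $P$, respectively. Hence $\ps_{*M}[t]=2^{-t}$. \eop
\end{ex}

When $t$ is large, this cryptosystem has small $\ps_{*M}[t]$, although $\ps_{C*}[t]$ is close to $1/2$. In the opposite direction, the system \eqref{eq:erasure} has $\ps_{C*}[t]\le a$ and $\ps_{*M}[t]\ge1-1/n$ for every $a\in(0,1]$. Thus $\mathsf{PS}_{*M}$, the strongest notion in \cite{IO}, becomes incomparable with $\mathsf{PS}_{C*}$ as the min-entropy grows. The former can overlook a rare message that is poorly hidden, and the latter can overlook a rare cryptogram that reveals the message.

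\appendix

\subsection{Proof of Theorem \ref{thm:real}}\label{app:real}

Identify $\cM$ with $\mathbb{Z}_n$. Let the key consist of independent random variables $B_m\sim V_m$, $m\in\cM$, and an independent uniform $Z\in\mathbb{Z}_n$. Put $\mathsf{Enc}(m,K)=(B_m,m+Z)$. Subtracting $Z$ from the second component recovers $m$, and the cryptogram has the stated distribution. \eop

\subsection{Lemma in Proof of Theorem \ref{thm:func}}\label{app:circle}

\begin{lem}\label{lem:circle}
Let $w$ be a distribution on $\{1,\dots,k\}$ with $w_1=\max_iw_i$. There are jointly distributed random vectors $s,g\in[-1,1]^k$ such that $\sum_iw_is_i=0$ always holds, and
\begin{equation}\label{eq:lem}
\E[s_i(g_j-g_1)]\ge\I\{i=j\}-\I\{i=1\}\quad\text{for all }i,j .
\end{equation}
\eop
\end{lem}

\noindent{\em Proof of Lemma \ref{lem:circle}:}
Divide a circle of circumference $1$ into arcs $I_1,\dots,I_k$ of lengths $w_1,\dots,w_k$, placed in a uniformly random cyclic order. Independently choose a uniformly random half circle, as in hyperplane rounding \cite{GW}. Let $\chi$ equal $1$ on this half and $-1$ on the other. Let $s_i$ be the average of $\chi$ over $I_i$, and let $z_i$ be the value of $\chi$ at the midpoint of $I_i$. If $w_i=0$, the arc is a point and we put $s_i=z_i$. Then $\sum_iw_is_i=\int\chi=0$.

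We first compute $\Gamma_{ij}=\E[s_iz_j]$. For two points at clockwise distance $u\in[0,1]$, the product of the values of $\chi$ has mean
\[
1-4\min\{u,1-u\}=2|2u-1|-1 .
\]
A uniform point of $I_i$ is at mean distance $w_i/4$ from the midpoint. Hence
\begin{equation}\label{eq:diag}
\Gamma_{ii}=1-w_i .
\end{equation}

Let $i\ne j$, and let $u$ be the clockwise distance from the midpoint of $I_j$ to a uniform point of $I_i$. For $l\ne i,j$, put $\eta_l=1$ if $I_l$ comes before $I_i$ in the clockwise order starting at $I_j$, and $\eta_l=-1$ otherwise. Since the $w_l$ sum to $1$,
\[
2u-1=\sum_{l\ne i,j}w_l\eta_l+w_i\xi ,
\]
where $\xi$ is uniform on $[-1,1]$ and independent of the order. The arcs other than $I_j$ appear in a uniformly random order. We may therefore take $\eta_l=\sgn(U-U_l)$, where $U$ and the $U_l$ are independent and uniform on $[0,1]$. With these variables, define
\[
\psi(v;b)=\E\Bigl|\sum_lv_l\eta_l+b\,\xi\Bigr|,\qquad v\in\mathbb{R}^{k-2},\ b\in\mathbb{R}.
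\]
This function is convex, and it is symmetric in the entries of $v$. If $w^{ij}$ denotes $w$ with entries $i$ and $j$ deleted, then
\begin{equation}\label{eq:off}
\Gamma_{ij}=2\psi(w^{ij};w_i)-1\qquad(i\ne j).
\end{equation}

We need three properties of $\psi$ for $v\ge0$ and $b\ge0$.

(a) {\em $\psi$ is nondecreasing in $b$.} Indeed, it is convex and even in $b$.

(b) {\em $\psi$ is nondecreasing in each $v_l$.} Let $R=\sum_{l'\ne l}v_{l'}\eta_{l'}+b\xi$. The function $\phi(u)=\E[\sgn R\mid U=u]$ is nondecreasing, because $R$ is nondecreasing in $U$. Given $U$, the sign $\eta_l$ is independent of $R$ and has mean $2U-1$. Therefore
\[
\E[\eta_l\sgn R]=\E\bigl[(2U-1)(\phi(U)-\phi(1/2))\bigr]\ge0 .
\]
Since $|R+v_l\eta_l|\ge|R|+v_l\eta_l\sgn R$, the convex function $v_l\mapsto\psi(v;b)$ attains its minimum over $[0,\infty)$ at $0$. Hence it is nondecreasing there.

(c) {\em If $b$ and all $v_l$ are at most $w_1$, then $2\psi(v;b)\le w_1+\sum_lv_l$.} By (a), we may assume $b=w_1$. The left side is convex in $v$ and the right side is affine, so it suffices to check $v\in\{0,w_1\}^{k-2}$. Suppose that $r$ entries equal $w_1$. Among the corresponding $\eta_l$, the number of plus signs is uniform on $\{0,\dots,r\}$. Their sum plus $\xi$ is therefore uniform on $[-r-1,r+1]$. Thus $2\psi(v;w_1)=(r+1)w_1$, as required.

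Now fix $j\ne1$, and put $D_j=\Gamma_{jj}-\Gamma_{j1}$. By \eqref{eq:off} and (c),
\[
\Gamma_{j1}\le w_1+(1-w_1-w_j)-1=-w_j .
\]
Together with \eqref{eq:diag}, this gives
\begin{equation}\label{eq:g1}
D_j\ge1 .
\end{equation}
For $i\ne1,j$, the vector $w^{ij}$ is, up to order, $w^{i1}$ with the entry $w_j$ increased to $w_1$. So (b) gives
\begin{equation}\label{eq:g2}
\Gamma_{ij}-\Gamma_{i1}\ge0 .
\end{equation}
Finally, $\Gamma_{1j}\ge\Gamma_{j1}$ by (a), and $\Gamma_{11}\le\Gamma_{jj}$ by \eqref{eq:diag}. Hence
\begin{equation}\label{eq:g3}
\Gamma_{1j}-\Gamma_{11}\ge-D_j .
\end{equation}

Define $g_1=z_1$, and $g_j=z_1+(z_j-z_1)/D_j$ for $j\ne1$. By \eqref{eq:g1}, each $g_j$ lies in $[-1,1]$. For $j=1$, both sides of \eqref{eq:lem} vanish. For $j\ne1$, the left side is $(\Gamma_{ij}-\Gamma_{i1})/D_j$. This equals $1$ if $i=j$. It is at least $0$ if $i\ne1,j$, by \eqref{eq:g2}, and at least $-1$ if $i=1$, by \eqref{eq:g3}. \eop

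\subsection{Lemma in Proof of Theorem \ref{thm:sqrt}}\label{app:sample}

The following lemma is the known pivotal sampling, or dependent rounding, method \cite{DT,Sr}. We include its short proof.

\begin{lem}\label{lem:sample}
Let $q\in[0,1]^{\cM}$ have integer sum $N$. There is a random $N$-element set $S\subseteq\cM$ with $\pr{m\in S}=q_m$ for all $m$, and $\pr{m,m'\in S}\le q_mq_{m'}$ for all $m\ne m'$. \eop
\end{lem}

\noindent{\em Proof of Lemma \ref{lem:sample}:}
If $q$ has a non-integer entry, then it has two, say $q_m$ and $q_{m'}$. Replace them by $q_m+\theta$ and $q_{m'}-\theta$. Here $\theta$ is random with mean zero, and it takes only the largest and the smallest value that keep both entries in $[0,1]$. At least one more entry becomes an integer. The sum and the mean of each entry are preserved. The mean of $q_mq_{m'}$ decreases by $\E[\theta^2]$, and the mean of every other product of two distinct entries is unchanged. After at most $n$ steps, the vector is the indicator of a set $S$ with the required properties. \eop

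\end{document}
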